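# Shadow-based digital signatures from any one-way puzzle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niroula et al. recently proposed a one-time digital signature whose secret key is a quantum circuit and whose public key is a list of classical shadows of the state it prepares. We determine how weak the assumption behind this scheme can be. The scheme is secure against polynomial-time quantum forgers for some circuit ensemble if and only if one-way puzzles exist, a condition that every signature scheme with classical keys and signatures already requires. From any one-way puzzle and any constant $0<\epsilon<1$, we construct $n$-qubit states whose key can be read from a single copy and is determined by polynomially many shadows, yet is computationally hidden in those shadows. When the shadows randomize the basis of $m\le n^{1-\epsilon}$ qubits, the relaxation time is at most $13n/m$, within a factor of 13 of optimal. A second ensemble, with polynomial relaxation time, covers all $m\le n-n^{\epsilon}$. It follows that at these levels the exponential-time verifier has no general-purpose polynomial-time replacement, unless the scheme is insecure for every ensemble. Our circuits are structured rather than random, and our results are asymptotic.

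---

Classical digital signatures require one-way functions (OWFs). Quantum computers appear to relax this requirement [2, 3], and two substitutes for OWFs have become standard. A *one-way state generator* maps a key to a quantum state that is hard to invert from many copies [3, 4]. A *one-way puzzle* is a hard classical problem that a quantum computer can sample together with a solution [5]. Pure-state generators yield puzzles by way of classical shadows [5, 7], while the converse fails relative to oracles [10, 11]. Puzzles are necessary for any signature scheme with classical keys and signatures [1, 5, 6].

Niroula et al. [1] built a signature scheme on the shadow overlap test of Huang, Preskill and Soleimanifar [8], and demonstrated its components on a trapped-ion processor. Security rests on a "computational no-learning" (CNL) conjecture for shadows. They observe that it follows from CNL for copies of the state [4], and describe it as the strictly weaker assumption. They also show that puzzles are equivalent to one-time signatures, but the scheme they obtain from a puzzle is Lamport's and involves no shadows. How much weaker is the shadow assumption, and does the shadow scheme need more than an arbitrary signature scheme does?

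In this work, we show that it needs nothing more. Every one-way puzzle can be compiled into a circuit ensemble for which the scheme of Ref. [1] is secure, even when key generation uses only single-qubit measurements. The ensemble is a single public circuit applied to a secret bit string. One copy of the state therefore reveals the key, and all of the security comes from the measurement.

To our knowledge, earlier reductions that establish one-wayness of certifying shadows all start from states that are hard to learn from copies. This is true of Refs. [1, 5] and of the general framework of Carrasco et al. [9], which turns certifiable state generators into puzzles. Other characterizations of puzzles concern learning classical distributions [12] or synthesizing a state from a classical challenge [13]. In those settings the sampler may discard its workspace. In a shadow signature the state is pure, every qubit is measured, and the published outcomes must certify the entire state, workspace included.

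## Digital signatures

A level-$m$ shadow applies a random Clifford circuit to $m$ random qubits and then measures all $n$ qubits. In the scheme of Ref. [1], the signer samples two circuits and publishes shadows of both output states. To sign a bit, the signer reveals the corresponding circuit, and the receiver tests it against the shadows.

The test is governed by the relaxation time $\tau_m$ of a Markov chain associated with the state. It needs $O(\tau_m^2)$ shadows for constant confidence and tolerates an honest infidelity of order $1/\tau_m$. A useful ensemble must therefore be hard to learn and have small $\tau_m$. Either property alone is easy to obtain. For example, shadows with $m<n$ hide the sign of $|0^n\rangle\pm|1^n\rangle$ perfectly, but they hide it from the receiver as well, and $\tau_m=\infty$.

## A minimal assumption

Assume that one-way puzzles exist and fix $0<\epsilon<1$. Theorem 1 of the Supplementary Material (SM) gives two ensembles.

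| Ensemble | Levels at which the key is hidden | Relaxation time at these levels | Copies needed to learn the key efficiently |
|---|---|---|---|
| (a) | $1\le m\le n^{1-\epsilon}$ | $\le 13\,n/m$ | 1 |
| (b) | $1\le m\le n-n^{\epsilon}$ | $O(n^3)$ | 1 |

Every state other than a computational basis state has $\tau_m\ge n/m$. Ensemble (a) thus attains the weakest possible assumption and, up to a constant, the smallest possible relaxation time at once. Ensemble (b) shows that measuring just $n^\epsilon$ random qubits can turn a trivial learning problem into an intractable one without destroying the information. In both cases the key stays hidden even if the adversary receives the other $m$ qubits of every copy unmeasured.

The scheme is therefore secure for some ensemble exactly when one-way puzzles exist (Corollary 1). Under this necessary assumption, CNL from shadows is also a strictly weaker property of a certifiable ensemble than CNL from states.

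## Limits on verification

The receiver in Ref. [1] computes amplitudes, which takes exponential time. One might hope that a quantum receiver, who can run the revealed circuit, could always certify efficiently when $\tau_m$ is small. Corollary 2 rules this out at the levels above: such an algorithm would break every one-way puzzle, and with them every instance of the scheme. Efficient verification must exploit further structure of the ensemble, as it does for the phase states of Ref. [9].

Our notion of security is unforgeability in polynomial time, as in the CNL conjecture and the one-time security definition of Ref. [1]. That work also asks that forging be exponentially slower than verifying, and gives evidence for forging time $2^{\omega(n)}$. We claim no such gap for our ensembles. A short simulation argument (SM Sec. VI) shows that forging time $2^{\omega(n)}$, for any ensemble, would already imply OWFs.

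## Outlook

Our argument needs some qubits to be measured in the computational basis, so it does not cover global Clifford shadows ($m=n$). Whether puzzles suffice there remains open. The same question can be asked of the two-basis test of Ref. [20], which tolerates constant noise. Our compiler has a large polynomial overhead and does not settle CNL for shallow random circuits. It also uses the gate list of the puzzle sampler, so the oracle separations of Refs. [10, 11] do not automatically carry over to our ensembles.

## Methods

### Hiding a sign

Run the puzzle sampler coherently, scramble everything except the puzzle, and append a register in uniform superposition. Call the result $|\alpha\rangle$, and let $|\beta\rangle$ be the same state with the scrambled and uniform registers exchanged. Measuring the first part of $|\alpha\rangle|0\rangle\pm|\beta\rangle|1\rangle$ leaves a qubit that carries a constant amount of information about the sign. An efficient distinguisher for the sign would let us rebuild the sampler's workspace and solve the puzzle.

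This is a hard-core bit in the spirit of Goldreich and Levin [14]. The reduction adapts the quantum proof of Adcock and Cleve [15] and the one-query state synthesis of Irani et al. [16]. Viewing the workspace as a state that is hard to synthesize follows Khurana and Tomer [13].

### Making the state certifiable

We replace $|\alpha\rangle$ and $|\beta\rangle$ by their Feynman–Kitaev history states [17], join the two histories at their final times, and place the secret sign on the join. Redundancy ensures that a shadow can access the sign only in the measured form above.

Markov chains derived from ground states were studied in Refs. [8, 18]. We need single-bit moves, and bound the relaxation time directly by the path method [19]. To reach $O(n/m)$, we then store each qubit at a rapidly changing position in a random table.

---

# Supplementary Material

## I. Shadow signatures and one-way puzzles

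The security parameter is $\lambda$, and QPT means quantum polynomial time. Adversaries may be taken to be uniform throughout, or to have quantum advice throughout. Integer parameters, including the level $m$, are polynomial-time computable from $1^\lambda$. Circuits use a fixed finite set of constant-size gates with efficiently computable entries. In operator expressions we write $\psi$ for $|\psi\rangle\langle\psi|$. The channel $\Delta_J$ dephases the qubits in $J$ in the computational basis.

**Definition 1 (One-way puzzle [5]).** A one-way puzzle consists of a QPT sampler of classical pairs (puzzle, solution) and a possibly inefficient verifier. The sampled pair is accepted except with negligible probability. Any QPT algorithm given only the puzzle finds an accepted solution with negligible probability.

We may assume that the verifier is deterministic, since thresholding its acceptance probability at $1/2$ at most doubles both errors.

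**Definition 2 (Records, shadows and relaxation time).** A *level-$m$ record* of an $n$-qubit state $\rho$ is the pair $(S,\Delta_{S^c}(\rho))$, where $S\subseteq[n]$ is uniform of size $m$. A *level-$m$ shadow* $(S,z,U,o)$ is obtained from a record by reading the string $z$ on $S^c$, applying a uniformly random Clifford $U$ to $S$, and measuring $S$ with outcome $o$.

For a hypothesis $|\psi\rangle$, let $|\psi_z\rangle$ be the normalization of $(\langle z|\otimes I_S)|\psi\rangle$, or zero if that vector vanishes. Set
$$
\Pi_S=\sum_z|z\rangle\langle z|\otimes|\psi_z\rangle\langle\psi_z|,\qquad L_m=\mathbb E_S\,\Pi_S .
$$
Then $0\preceq L_m\preceq I$ and $L_m|\psi\rangle=|\psi\rangle$. The *relaxation time* $\tau_m(\psi)$ is the least $\tau$ with $I-L_m\succeq(I-\psi)/\tau$.

The score of a shadow is $\omega=\langle\psi_z|\big[(2^m+1)U^\dagger|o\rangle\langle o|U-I\big]|\psi_z\rangle$. We use the following facts from the analysis of Clifford shadow overlap in Ref. [1], which builds on Ref. [7]:
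$$
\mathbb E[\omega]=\operatorname{tr}(L_m\rho),\qquad \operatorname{Var}[\omega]\le3.25 .
$$
The median of means of $O(a^{-2}\log(1/\delta))$ scores is therefore within $a$ of $\operatorname{tr}(L_m\rho)$ with probability at least $1-\delta$.

An *ensemble* is a classical polynomial-time map from keys $k\in\{0,1\}^\kappa$ to unitary circuits $C_k$ on $n$ qubits, with $\lambda\le n$ and $n,\kappa\le\operatorname{poly}(\lambda)$. We write $|\psi_k\rangle=C_k|0^n\rangle$. No qubit is discarded. The ensemble is *certifiable at level $m$* if $\tau_m(\psi_k)\le\tau^*$ for all $k$ and some $\tau^*\le\operatorname{poly}(\lambda)$.

> **Protocol 1 (The single-bit scheme of Ref. [1], with fidelity threshold $1/2$).**
>
> - **Secret key:** two independent uniform keys $k^0,k^1$.
> - **Public key:** $T=\Theta(\tau^{*2}(\kappa+\lambda))$ level-$m$ shadows of each of $\psi_{k^0}$ and $\psi_{k^1}$.
> - **Signature of the bit $b$:** the key $k^b$.
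> - **Verification of $(b,k)$:** score the $b$th list with hypothesis $\psi_k$. Accept if the median of means is at least $1-3/(8\tau^*)$.

The protocol is *secure* if honest signatures fail with negligible probability and no QPT forger signs a second bit with non-negligible probability. The forger sees the public key and the signature of one bit of its choice.

**Definition 3 (No-learning and hiding).** An ensemble satisfies *CNL at level $m$* if every QPT algorithm, given polynomially many level-$m$ shadows of $\psi_k$ for uniform $k$, has negligible probability of finding $k'$ with $|\langle\psi_{k'}|\psi_k\rangle|^2\ge1/2$.

It is *hiding at level $m$* if no QPT algorithm that chooses $k$ can distinguish polynomially many level-$m$ records of $\psi_k$ from records of $\psi_{0^\kappa}$ with non-negligible advantage.

Parts (ii) and (iii) of the next lemma are the arguments of Ref. [1], included for completeness.

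**Lemma 1.**

(i) If an ensemble has orthogonal states, has $\kappa\ge\lambda$, and is hiding at level $m$, then it satisfies CNL at level $m$. In fact, any state that a QPT algorithm prepares from the shadows has negligible expected fidelity with $\psi_k$.

(ii) If an ensemble is certifiable and satisfies CNL at level $m$, then Protocol 1 is secure.

(iii) If Protocol 1 is secure for some ensemble and level, then one-way puzzles exist.

*Proof.* (i) A distinguisher chooses $k$ uniformly, converts its records to shadows, runs the algorithm, and projects the output onto $\psi_k$. On records of $\psi_{0^\kappa}$ the output is independent of $k$, so by orthogonality the projection succeeds with probability at most $2^{-\kappa}$. Hiding gives the claim.

(ii) By a union bound, with probability $1-2^{-\lambda}$ the estimates for both lists and all $2^\kappa$ hypotheses are accurate to $1/(8\tau^*)$. The honest key has mean score 1 and is then accepted. A key of fidelity below $1/2$ has mean score below $1-1/(2\tau^*)$ and is rejected. A learner can place its challenge shadows in a random one of the two positions, generate the other list itself, and run a forger. It succeeds with at least half the forger's probability, minus $2^{-\lambda}$.

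(iii) Take one list of shadows as the puzzle and its key as the solution. Solving this puzzle produces a forgery. ∎

Our main result supplies the converse to (iii).

**Theorem 1.** Suppose that one-way puzzles exist, and fix $0<\epsilon<1$. There are two ensembles of the form $|\psi_k\rangle=C|k,0^{n-\kappa}\rangle$, each with a public circuit $C$ and $\kappa\ge\lambda$, with the following properties.

(a) For every level $1\le m\le n^{1-\epsilon}$, the first is hiding and satisfies $\tau_m(\psi_k)\le13n/m$ for all $k$.

(b) For every level $1\le m\le n-n^\epsilon$, the second is hiding and satisfies $\tau_m(\psi_k)=O(n^3)$ for all $k$.

In both ensembles, applying $C^\dagger$ to one copy and measuring recovers $k$. The proof occupies Secs. II–V.

**Corollary 1.** The following are equivalent.

1. One-way puzzles exist.
2. Some ensemble with $\tau_1\le13n$ satisfies CNL at level 1.
3. At some level, some certifiable ensemble satisfies CNL.
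4. Protocol 1 is secure for some ensemble and level.

*Proof.* Theorem 1(a) and Lemma 1(i) give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Lemma 1(ii) and (iii) give $3\Rightarrow4\Rightarrow1$. ∎

**Corollary 2.** Suppose that Protocol 1 is secure for some ensemble and level. For either range of levels in Theorem 1, there are uniformly generated circuits $C$ whose output obeys the stated relaxation bound and cannot be certified in QPT. Specifically, no QPT algorithm given $C$ and polynomially many shadows distinguishes $C|0^n\rangle$ from the orthogonal state $C|1^\kappa0^{n-\kappa}\rangle$ with non-negligible advantage.

*Proof.* Combine Lemma 1(iii) with the hiding property in Theorem 1, for $k=1^\kappa$. ∎

## II. A hidden sign from any one-way puzzle

Defer the measurements of the puzzle sampler and compile it into CNOT and single-qubit gates. The negligible compilation error does not affect Definition 1. The circuit prepares
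$$
\sum_y\sqrt{p_y}\,|y\rangle|\phi_y\rangle ,
$$
where $y$ is the puzzle and the $\ell$-qubit unit vector $|\phi_y\rangle$ holds the solution and all workspace. Let $P_y$ project onto the strings whose solution part is accepted for $y$. The correctness error
$$
\nu=\sum_yp_y\,\|(I-P_y)|\phi_y\rangle\|^2
$$
is negligible.

Let $N=2^\ell$. Let $\mathcal Q$ be the set of multilinear polynomials of degree at most two on $\mathbb F_2^\ell$, each stored as its coefficient string. For $h\in\mathcal Q$, put
$$
U_h=H^{\otimes\ell}\sum_w(-1)^{h(w)}|w\rangle\langle w|,\qquad |\chi_{y,h}\rangle=U_h|\phi_y\rangle .
$$
For $x=(y,h,u,v)$ with $u,v\in\{0,1\}^\ell$, define the amplitudes
$$
\alpha(x)=\sqrt{\frac{p_y}{|\mathcal Q|N}}\;\chi_{y,h}(u),\qquad
\beta(x)=\sqrt{\frac{p_y}{|\mathcal Q|N}}\;\chi_{y,h}(v).
$$
Let $d$ be the length of $x$. Both $|\alpha\rangle$ and $|\beta\rangle$ have polynomial-size circuits on exactly $d$ qubits. These run the sampler, put $h$ and the unused register in uniform superposition, and apply $U_h$ using $Z$, CZ, CCZ and Hadamard gates.

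Let $\rho_b$ be the result of dephasing the first register of $(|\alpha\rangle|0\rangle+(-1)^b|\beta\rangle|1\rangle)/\sqrt2$. Then
$$
\rho_0-\rho_1=\sum_x\alpha(x)\overline{\beta(x)}\;|x\rangle\langle x|\otimes|0\rangle\langle1|+\text{h.c.}\tag{1}
$$

**Lemma 2.**

(i) $\sum_x\min(|\alpha(x)|^2,|\beta(x)|^2)\ge1/18$.

(ii) Every QPT distinguisher has negligible advantage between $\rho_0$ and $\rho_1$.

*Proof.* Draw $y\sim p$ and uniform $h,u$, and set
$$
\xi=\sqrt N\,\chi_{y,h}(u)=\sum_w(-1)^{h(w)+u\cdot w}\phi_y(w).
$$

(i) The values of $h$ are four-wise independent and uniform. To see this, it suffices to find a polynomial in $\mathcal Q$ that is 1 at one prescribed point and 0 at three others. Translate the first point to $0$, and call the others $w_1,w_2,w_3$. Choose linear forms with $l(w_1)=l(w_2)=1$ and $l'(w_3)=1$, and take $(1+l)(1+l')$.

It follows that $\mathbb E|\xi|^2=1$ and $\mathbb E|\xi|^4\le3$. Hölder's inequality then gives $(\mathbb E|\xi|)^2\ge1/3$. By Jensen's inequality,
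$$
\sum_x|\alpha(x)\beta(x)|=\mathbb E_{y,h}\big(\mathbb E_u|\xi|\big)^2\ge\frac13 .
$$
By Cauchy–Schwarz, the square of the left side is at most
$$
\sum_x\min(|\alpha(x)|^2,|\beta(x)|^2)\cdot\sum_x\max(|\alpha(x)|^2,|\beta(x)|^2).
$$
The second factor is at most 2, which proves (i).

(ii) Write the distinguisher as a unitary $W$ followed by measurement of an output qubit. Its workspace, including any advice, starts in a pure state $|a\rangle$. Put $O=W^\dagger Z_{\rm out}W$ and $F(x)=\langle x,1,a|O|x,0,a\rangle$. By Eq. (1), its advantage is
$$
\delta=\Big|\operatorname{Re}\sum_x\alpha(x)\overline{\beta(x)}F(x)\Big|=\big|\operatorname{Re}\,\mathbb E[\xi\,\Gamma]\big|,
$$
where
$$
\Gamma=\frac1{\sqrt N}\sum_v\overline{\chi_{y,h}(v)}\,F(y,h,u,v).
$$
Since $\mathbb E|\xi|^2=1$, we have $\delta^2\le\mathbb E|\Gamma|^2$.

We now build a solver. On input $y$, it draws $h$ and $u$ uniformly and proceeds as follows.

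1. Prepare $N^{-1/2}\sum_v|v\rangle_{\mathsf V}\,|y,h,u,v\rangle|0\rangle|a\rangle$.
2. Apply the unitary $O$ to everything except $\mathsf V$.
3. XOR $\mathsf V$ into the register that held the second copy of $v$.
4. Apply $U_h^\dagger$ to $\mathsf V$, measure it, and output the solution part.

Let $|\Xi\rangle$ be the state just before the measurement. Its amplitude on the unit vector $|\phi_y\rangle_{\mathsf V}|y,h,u,0^\ell\rangle|1\rangle|a\rangle$ is exactly $\Gamma$. Inserting $P_y+(I-P_y)$ on $\mathsf V$ gives
$$
|\Gamma|\le\|P_y|\Xi\rangle\|+\|(I-P_y)|\phi_y\rangle\| .
$$
The solver succeeds with probability $s=\mathbb E\|P_y|\Xi\rangle\|^2$. The triangle inequality in $L^2$ yields $\delta\le\sqrt s+\sqrt\nu$, and both terms are negligible. ∎

## III. Joined history states

### A. Construction

Let $R\le\operatorname{poly}(\lambda)$ be a power of two, to be chosen later. Define
$$
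|\hat\alpha\rangle=\sum_x\alpha(x)|x\rangle^{\otimes R},\qquad|\hat\beta\rangle=\sum_x\beta(x)|x\rangle^{\otimes R}.
$$
Prepare each from $|0^{dR}\rangle$ with CNOT and single-qubit gates, and replace every gate by four copies of its principal fourth root. Each resulting gate is *slow*, meaning that:

- it is block diagonal in the computational basis of all qubits but one, its target;
- its eigenvalues have real part at least $1/\sqrt2$.

Append at least $R$ identity gates to each circuit, so that both have length $G$ with $G+1$ a power of two. Identity gates are also slow. Let $|\alpha_t\rangle$ and $|\beta_t\rangle$ be the states after $t$ gates.

Put $M=2G+2$. Introduce clock qubits $c_1,\dots,c_{M-1}$ with unary states $|\underline t\rangle=|1^t0^{M-1-t}\rangle$ for $0\le t<M$. Set $|\gamma_t\rangle=|\alpha_t\rangle$ for $t\le G$ and $|\gamma_t\rangle=|\beta_{M-1-t}\rangle$ for $t>G$. The *joined history states* are
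$$
|\eta_b\rangle=\frac1{\sqrt M}\Big(\sum_{t\le G}|\underline t\rangle|\gamma_t\rangle+(-1)^b\sum_{t>G}|\underline t\rangle|\gamma_t\rangle\Big).
$$
They occupy $n_0=M-1+dR$ qubits. With minimal padding, $R\le n_0\le q(\lambda)R$ for a polynomial $q$ that depends only on the puzzle.

A single circuit with no further qubits prepares $|\eta_b\rangle$ from the input that has $b$ on $c_{G+1}$ and zeros elsewhere.

1. Apply a Hadamard gate to $c_{G+1}$.
2. Fill in the clock by bisection, with the conventions $c_0=1$ and $c_M=0$. For consecutive filled positions $i<j$, apply $X$ to the midpoint if $c_j=1$, and apply $H$ to it if $(c_i,c_j)=(1,0)$.
3. For $s=1,\dots,G$, apply the $s$th gate for $\hat\alpha$ conditioned on $(c_s,c_{G+1})=(1,0)$. Apply the $s$th gate for $\hat\beta$ conditioned on $(c_{G+1},c_{M-s})=(1,0)$.

### B. Effect of measurement

Consider the following $d+2$ groups, each of $R$ qubits:

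- for each bit of $x$, its $R$ copies;
- the clock qubits $c_{G-R+1},\dots,c_G$;
- the clock qubits $c_{G+2},\dots,c_{G+R+1}$.

Call a set $J$ of qubits *covering* if it meets every group.

**Lemma 3.** There is an efficient isometry $V$ such that, for every covering $J$,
$$
\Delta_J(\eta_0-\eta_1)=\frac R{G+1}\,\Delta_J\big(V(\rho_0-\rho_1)V^\dagger\big).
$$

*Proof.* We have
$$
\eta_0-\eta_1=\frac2M\sum_{s\le G<t}|\underline s\rangle\langle\underline t|\otimes|\gamma_s\rangle\langle\gamma_t|+\text{h.c.}
$$
The strings $\underline s$ and $\underline t$ differ in positions $s+1,\dots,t$. If $s\le G-R$ or $t\ge G+R+1$, these positions contain an entire clock group, so $\Delta_J$ annihilates the term.

In every remaining term, the identity padding gives $|\gamma_s\rangle=|\hat\alpha\rangle$ and $|\gamma_t\rangle=|\hat\beta\rangle$. Since $J$ contains a copy of every bit of $x$, dephasing maps $|\hat\alpha\rangle\langle\hat\beta|$ to $\sum_x\alpha(x)\overline{\beta(x)}\,|x\rangle\langle x|^{\otimes R}$.

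Now define $V|x\rangle|i\rangle=|\theta_i\rangle|x\rangle^{\otimes R}$, where
$$
|\theta_0\rangle=\frac1{\sqrt R}\sum_{s=G-R+1}^{G}|\underline s\rangle,\qquad
|\theta_1\rangle=\frac1{\sqrt R}\sum_{t=G+1}^{G+R}|\underline t\rangle .
$$
Comparison with Eq. (1) proves the identity. To implement $V$, copy $x$, use the input qubit as $c_{G+1}$, and prepare the rest of the clock by controlled bisection. ∎

## IV. Relaxation time

Let $\pi$ be a distribution on a Boolean cube. For an edge $e=\{z,z'\}$ and a function $f$, write $|\nabla_ef|=|f(z)-f(z')|$, and set
$$
\mathcal D_\pi(f)=\sum_{e=\{z,z'\}}\min(\pi(z),\pi(z'))\,|\nabla_ef|^2 .
$$
For a state $|\psi\rangle$ with $\pi(z)=|\psi(z)|^2$, let $K(\psi)$ be the least constant such that $\operatorname{Var}_\pi f\le K(\psi)\,\mathcal D_\pi(f)$ for all $f$. We first record three standard facts in this notation (compare Ref. [8]).

**Lemma 4.** Let $|\psi\rangle$ be an $n$-qubit state.

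(i) If $S'\subseteq S$, then $\Pi_S\preceq\Pi_{S'}$.

(ii) $\tau_1(\psi)\le\max(1,2nK(\psi))$.

(iii) If $|\psi\rangle$ is not a computational basis state, then $\tau_m(\psi)\ge n/m$.

*Proof.* Write $|f\psi\rangle=\sum_zf(z)\psi(z)|z\rangle$. The projector $\Pi_S$ has as its range the vectors $|f\psi\rangle$ for which $f$ does not depend on the bits in $S$. This proves (i).

For (ii), decompose any vector as $|\varphi\rangle=|f\psi\rangle+|\varphi'\rangle$, with $|\varphi'\rangle$ supported where $\psi$ vanishes. Then $\langle\varphi|(I-\psi)|\varphi\rangle=\|\varphi'\|^2+\operatorname{Var}_\pi f$. Summing over edges inside the support of $\pi$,
$$
\langle\varphi|(I-L_1)|\varphi\rangle=\|\varphi'\|^2+\frac1n\sum_{e=\{z,z'\}}\frac{\pi(z)\pi(z')}{\pi(z)+\pi(z')}|\nabla_ef|^2\ \ge\ \|\varphi'\|^2+\frac{\mathcal D_\pi(f)}{2n}.
$$

For (iii), choose a bit $z_j$ that is not constant under $\pi$, and let $f=z_j-\mathbb E_\pi z_j$. The nonzero vector $|f\psi\rangle$ is orthogonal to $|\psi\rangle$. It is fixed by $\Pi_S$ whenever $j\notin S$, which has probability $1-m/n$. ∎

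### A. History states

**Lemma 5.** $K(\eta_b)\le10^5G^2$.

*Proof.* Let $\pi_t(z)=|\gamma_t(z)|^2$, so that the distribution of $\eta_b$ is $\pi(t,z)=\pi_t(z)/M$. Let the weight of an edge be the smaller value of $M\pi$ at its endpoints. Put $Q=M\mathcal D_\pi(f)$, the weighted sum of $|\nabla_ef|^2$. Both $\pi_0$ and $\pi_{M-1}$ are point masses. Denote the values of $f$ at these two points by $f_-$ and $f_+$.

*One gate.* Fix $t<G$ and a value $r$ of the data bits other than the target of gate $t+1$. For the target bit $a$, let $p_a=\pi_t(r,a)$ and $p'_a=\pi_{t+1}(r,a)$. Because the gate is slow,
$$
p_0+p_1=p'_0+p'_1=:\mu,\qquad\sqrt{p_0p'_0}+\sqrt{p_1p'_1}\ge\mu/\sqrt2 .
$$
Some bit $a^*$ therefore has $p_{a^*}p'_{a^*}\ge\mu^2/8$, and hence $\min(p_{a^*},p'_{a^*})\ge\mu/8$. For $\mu>0$, consider the route
$$
(t,r,a)\to(t,r,a^*)\to(t+1,r,a^*)\to(t+1,r,a'),
$$
where $a'$ is drawn from $p'/\mu$ and trivial moves are omitted. This route carries $\pi_t$ to $\pi_{t+1}$. Its three edges are used with probabilities $p_{1-a^*}$, $\mu$ and $p'_{1-a^*}$. Each probability is at most 8 times the weight of the edge.

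*One history.* Concatenate these routes, starting at time 0. The resulting random path has at most $3G$ edges, and any given edge belongs to the routes of at most two gates. By Cauchy–Schwarz,
$$
\mathbb E_{z\sim\pi_t}|f(t,z)-f_-|^2\le3G\cdot16Q=48GQ\qquad(t\le G).\tag{2}
$$
Starting from the other end gives the same bound with $f_+$ for $t>G$.

*The join.* The points $(G,z)$ and $(G+1,z)$ are adjacent, and
$$
|f_--f_+|^2\le3\big(|f_--f(G,z)|^2+|f(G,z)-f(G+1,z)|^2+|f(G+1,z)-f_+|^2\big).
$$
Multiply by $\min(\pi_G(z),\pi_{G+1}(z))$ and sum over $z$. These weights sum to at least $1/18$ by Lemma 2(i). Using Eq. (2) and its counterpart, we get $|f_--f_+|^2\le54(96G+1)Q$. Since $M\le4G$,
$$
\operatorname{Var}_\pi f\le\mathbb E_\pi|f-f_-|^2\le96GQ+2|f_--f_+|^2\le10^5G^2\,\mathcal D_\pi(f).\qquad∎
$$

### B. An encoding that speeds up relaxation

Let $B=2^r\ge2$. A *cell* consists of $2B-1$ bits: pointer bits $a_j$ for nonzero $j\in\mathbb F_2^r$, and table bits $z_j$ for all $j\in\mathbb F_2^r$. Its *address* is $\sigma(a)=\sum_ja_j\,j\in\mathbb F_2^r$, and its *value* is $z_{\sigma(a)}$. This is the familiar indexing function, with the index stored as a Hamming-code syndrome so that one flip can reach any other address.

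Let $\Omega_i$ be the set of cells of value $i$, and let $A=|\Omega_i|=2^{2B-2}$. Define the isometry
$$
E|i\rangle=A^{-1/2}\sum_{w\in\Omega_i}|w\rangle .
$$
It takes $O(B^2)$ gates and no extra workspace. Place the input in $z_0$ and apply Hadamard gates to the other qubits. Then, for each $j$, translate the table by $j$ conditioned on $a_j=1$, using controlled swaps.

**Lemma 6.** For any $n_0$-qubit state $|\psi\rangle$, the encoded state $|\tilde\psi\rangle=E^{\otimes n_0}|\psi\rangle$ satisfies
$$
K(\tilde\psi)\le\frac72+\frac{12K(\psi)}{B-1}.
$$

*Proof.* We begin with a function $f$ of one cell. Let $\mathcal I_i$ be $A^{-1}\sum_e|\nabla_ef|^2$, summed over edges inside $\Omega_i$. Let $\mathcal X$ be the same expression summed over edges between $\Omega_0$ and $\Omega_1$.

Let $\mathrm{set}_i(a,z)$ overwrite $z_{\sigma(a)}$ with $i$, and put $f_i=f\circ\mathrm{set}_i$. For uniform $(a,z)$, the point $\mathrm{set}_i(a,z)$ is uniform on $\Omega_i$.

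Fix $i,i'\in\{0,1\}$. Given $(a,z)$ and $j\ne0$, write $a^{(j)}$ for $a$ with bit $j$ flipped, and let $s=\sigma(a)$ and $s'=s+j$. Connect $\mathrm{set}_i(a,z)$ to $\mathrm{set}_{i'}(a^{(j)},z)$ in at most three moves:

1. overwrite entry $s'$ of the table with $i'$;
2. flip $a_j$;
3. restore entry $s$ to its original value $z_s$.

This path stays in $\Omega_i\cup\Omega_{i'}$. We count the triples $(a,z,j)$ that use a given edge.

- A table edge occurs only in move 1 or move 3. In either role it determines $a$, $j$ and all but one bit of $z$, so it is used at most 4 times.
- A pointer edge occurs only in move 2. Each of its two orientations determines $a$, $j$ and all but two bits of $z$, so it is used at most 8 times.

There are $2A$ pairs $(a,z)$, so Cauchy–Schwarz gives
$$
\sum_{j\ne0}\mathbb E\,|f_i(a,z)-f_{i'}(a^{(j)},z)|^2\le\frac{12}A\sum_{e\subseteq\Omega_i\cup\Omega_{i'}}|\nabla_ef|^2 .\tag{3}
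$$

First take $i=i'$. On the uniform cube, the variance of $f_i$ is at most one quarter of the sum, over coordinates, of its mean squared change under a flip. Pointer flips contribute at most $12\mathcal I_i$ to this sum by Eq. (3). A table flip either leaves $\mathrm{set}_i(a,z)$ unchanged or moves it along an edge of $\Omega_i$, so table flips contribute at most $2\mathcal I_i$. Hence
$$
\operatorname{Var}_{\Omega_i}f\le\tfrac72\,\mathcal I_i.\tag{4}
$$
Next take $(i,i')=(0,1)$, and apply Jensen's inequality to each of the $B-1$ summands in Eq. (3):
$$
|\mathbb E_{\Omega_0}f-\mathbb E_{\Omega_1}f|^2\le\frac{12}{B-1}(\mathcal I_0+\mathcal I_1+\mathcal X).\tag{5}
$$

Now let $f$ depend on all $n_0$ cells. Let $\pi$ and $\tilde\pi$ be the distributions of $\psi$ and $\tilde\psi$. Under $\tilde\pi$, the string $x$ of cell values has law $\pi$. Given $x$, the cells are independent and uniform on the sets $\Omega_{x_l}$.

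Let $\mathcal I(x,l)$ and $\mathcal X(x,l)$ be the quantities $\mathcal I_{x_l}$ and $\mathcal X$ for cell $l$, averaged over the other cells given $x$. Write $x^{(l)}$ for $x$ with bit $l$ flipped. Then
$$
\mathcal D_{\tilde\pi}(f)=\sum_{x,l}\pi(x)\,\mathcal I(x,l)+\sum_{\{x,x^{(l)}\}}\min\big(\pi(x),\pi(x^{(l)})\big)\,\mathcal X(x,l).\tag{6}
$$
The Efron–Stein inequality and Eq. (4) give $\mathbb E\operatorname{Var}(f\mid x)\le\frac72\mathcal D_{\tilde\pi}(f)$.

For $\bar f(x)=\mathbb E[f\mid x]$, Jensen's inequality and Eq. (5) give
$$
|\bar f(x)-\bar f(x^{(l)})|^2\le\frac{12}{B-1}\big(\mathcal I(x,l)+\mathcal I(x^{(l)},l)+\mathcal X(x,l)\big).
$$
Each pair $(x,l)$ belongs to exactly one edge, so Eq. (6) yields $\mathcal D_\pi(\bar f)\le\frac{12}{B-1}\mathcal D_{\tilde\pi}(f)$. The claim follows from $\operatorname{Var}_{\tilde\pi}f=\mathbb E\operatorname{Var}(f\mid x)+\operatorname{Var}_\pi\bar f$. ∎

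### C. Products and higher levels

**Lemma 7.** Let $|\psi\rangle$ be a product of $\kappa$ states on blocks of equal size, each with $\tau_1\le\tau$. Then $\tau_m(\psi)\le\tau/(1-e^{-m/\kappa})$.

*Proof.* Let $\mathcal B$ be the set of blocks that $S$ meets. Form $S'$ by keeping one uniformly chosen element of $S$ in each such block. By symmetry, given $\mathcal B$, these elements are independent and uniform in their blocks. The projector $\Pi_{S'}$ factors over blocks, so Lemma 4(i) gives
$$
L_m\preceq\mathbb E\,\Pi_{S'}\preceq\mathbb E_{\mathcal B}\bigotimes_{i\in\mathcal B}L_1^{(i)},
$$
with the identity on blocks outside $\mathcal B$.

The operator on the right is diagonal in a product eigenbasis of the $L_1^{(i)}$ that contains $|\psi\rangle$. Every other basis vector has some factor $i$ with eigenvalue at most $1-1/\tau$. Its eigenvalue is therefore at most $1-\Pr[i\in\mathcal B]/\tau$. Finally, $\Pr[i\notin\mathcal B]\le(1-1/\kappa)^m\le e^{-m/\kappa}$. ∎

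## V. Proof of Theorem 1

Both ensembles use one block per key bit. By Secs. III A and IV B, each has the form $C|k,0^{n-\kappa}\rangle$ after reordering the input qubits. For each ensemble, we bound the relaxation time and show that a record dephases a covering set in any given block, except with negligible probability $\zeta$. We then deduce hiding for both.

*Ensemble (a).* Let $R$ be the least power of two with $R\ge\lambda$, and let $B$ be the least power of two with $B>24\cdot10^5G^2$. Put
$$
n_1=(2B-1)n_0,\qquad\kappa=n_1^{\lceil1/\epsilon\rceil},\qquad n=\kappa n_1,\qquad|\psi_k\rangle=\bigotimes_{i=1}^\kappa E^{\otimes n_0}|\eta_{k_i}\rangle .
$$
Then $\kappa\ge\lambda$ and $n_1\le n^\epsilon$, so $m\le n^{1-\epsilon}\le\kappa$.

By Lemmas 5 and 6, each block has $K\le4$. Lemma 4(ii) then gives $\tau_1\le8n_1$ for each block. For $m\le\kappa$ we have $1-e^{-m/\kappa}\ge(1-1/e)m/\kappa$, so Lemma 7 yields
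$$
\tau_m(\psi_k)\le\frac8{1-1/e}\cdot\frac nm\le\frac{13n}m .
$$

Fix a block, and let $J$ be the set of its cells that $S$ does not meet, viewed as qubits of $\eta_b$. The block contains $R$ or more elements of $S$ with probability at most
$$
\binom mR\kappa^{-R}\le\frac1{R!}=:\zeta .
$$
Otherwise $J$ omits fewer than $R$ qubits and is covering.

The states $E|0\rangle$ and $E|1\rangle$ have disjoint supports, so dephasing an entire cell also dephases its value. This block of the record is therefore obtained from $\Delta_J(\eta_{k_i})$ by applying $E^{\otimes n_0}$ and dephasing the qubits outside $S$.

*Ensemble (b).* Let $R$ be the least power of two with $R\ge(\lambda^2q(\lambda))^{\lceil1/\epsilon\rceil}$. Put
$$
\kappa=\lambda,\qquad n=\lambda n_0,\qquad|\psi_k\rangle=\bigotimes_{i=1}^\kappa|\eta_{k_i}\rangle .
$$
Lemmas 4(ii), 5 and 7 give $\tau_m(\psi_k)=O(\kappa n_0G^2)=O(n^3)$.

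Fix a block, and let $J$ be its intersection with $S^c$. We have $R/n\ge1/(\lambda q)$ and $|S^c|\ge n^\epsilon\ge R^\epsilon\ge\lambda^2q$. The set $S^c$ therefore misses a given group with probability at most $(1-R/n)^{|S^c|}\le e^{-\lambda}$. Hence $J$ is covering except with probability $\zeta:=(d+2)e^{-\lambda}$. This block of the record is exactly $\Delta_J(\eta_{k_i})$.

*Hiding.* Consider an adversary that chooses $k$ and receives $T'\le\operatorname{poly}(\lambda)$ records. Given the sets $S$, the records are a product of $T'\kappa$ blocks. Pass from records of $\psi_{0^\kappa}$ to records of $\psi_k$ by changing one block at a time. We construct a distinguisher for $\rho_0$ and $\rho_1$ from these hybrids.

1. Obtain $k$ from the adversary, sample the sets $S$, and choose one of the $T'\kappa$ steps uniformly.
2. If the key bit of that block is 0, or its set $J$ is not covering, output 0.
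3. Otherwise, form that block using $\Delta_J(V\rho_bV^\dagger)$ in place of $\Delta_J(\eta_b)$. Prepare all other blocks as the hybrid prescribes, and return the adversary's answer.

Let $\delta$ be the advantage of this distinguisher. It is negligible by Lemma 2(ii).

The adversary's signed advantage is the sum of the differences between consecutive hybrids. Steps with key bit 0 contribute nothing, and non-covering sets contribute at most $\zeta$ per step in absolute value. The remaining contribution of a step is linear in $\Delta_J(\eta_0-\eta_1)$. By Lemma 3, it equals $R/(G+1)$ times the signed advantage of our distinguisher conditioned on that step. Since $R\le G$, the adversary's advantage is at most $T'\kappa(\delta+\zeta)$, which is negligible. ∎

## VI. Gap between verification and forging

Classically simulable key generation yields OWFs [9, 13]. Applying this observation at exponential scale limits the gap that any ensemble can have without OWFs.

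**Proposition 1.** Consider Protocol 1 for a certifiable ensemble with $\lambda=n$, and with verification implemented in deterministic classical time $2^{O(n)}$. Suppose that every quantum forger running in time $2^{O(n)}$ succeeds with probability at most $1/4$ for all large $n$. Then quantum-secure OWFs exist.

*Proof.* From $k$ and $\operatorname{poly}(n)$ random bits $r$, state-vector simulation produces a list of shadows in time $2^{O(n)}$, within total variation distance $o(1)$ of an honest list. Let $\Phi(k,r)$ be this list if the verifier accepts $k$ on it, and $\bot$ otherwise. The value $\bot$ has probability $o(1)$.

On inputs of length $N'$, set $n=\lfloor\log_2N'\rfloor$ and read $(k,r)$ from a prefix. Then $\Phi$ is computable in time $\operatorname{poly}(N')$, and every preimage of a list contains an accepted key.

Suppose that a QPT algorithm inverts $\Phi$ with probability at least $1/2$ for infinitely many $N'$. A forger can run it on one public list for every $N'\in[2^n,2^{n+1})$ and test each answer. This takes time $2^{O(n)}$ and succeeds with probability at least $1/2-o(1)$ for infinitely many $n$, contradicting the hypothesis.

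Thus $\Phi$ is weakly one-way. Weak OWFs imply OWFs, also against quantum adversaries [21]. ∎

The proposition does not exclude a forging time of $2^{cn}$, for a fixed $c>1$, in a world without OWFs.
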